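# A Square-Root Law for Template-Based Piecewise Affine Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many threshold tests are needed to find the active piece of a piecewise affine (PWA) model described by a template $p:\mathbb R^d\to\mathbb R^h$. Fix a tame template, for instance a linear or polynomial one. We prove that if any two of $q$ regions can be told apart by one test on a component of $p$, then all of them can be told apart by a tree of such tests with depth $4\sqrt d\log_2q+O(1)$, and hence with $O(q^{4\sqrt d})$ leaves. The size and degree of the template affect only the hidden constants. For linear templates, disjointness of the regions suffices once finitely many directions are added. Every semialgebraic template with a $d$-dimensional image requires an exponent of at least $(1-o(1))\sqrt d$, whereas convex regions with no fixed template can require an exponent linear in $d$. As an application, we give a regression algorithm that runs in polynomial time for fixed $d$ and is not given a template. Whenever the data admit a model with $q$ disjoint regions from some linear template of size $h$, it returns a PWA model with $O_{d,h}(q^{5\sqrt d})$ pieces.

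## 1. Introduction

A piecewise affine (PWA) model consists of regions $H_1,\dots,H_q\subseteq\mathbb R^d$ and one affine function per region. Berger and Sankaranarayanan (2023) proposed to learn such models with regions of the form $\{x:p(x)\le c\}$. Here $p:\mathbb R^d\to\mathbb R^h$ is a fixed, possibly nonlinear, function called the *template*, and its purpose is to keep the model simple. They minimize the number of pieces, with a complexity bound of $O(K^{qh})$ for $K$ data points, and they do not prescribe how the regions are arranged.

We ask how much simplicity a template buys, as measured by decision trees. A tree model is defined on the whole input space and is evaluated by following one path. With tests from a fixed template, it can also be optimized by dynamic programming. For a linear template, cutting along all facets of $q$ disjoint regions gives a tree with $O(q^d)$ leaves. For arbitrary convex regions, an exponent linear in $d$ is unavoidable (Proposition 7). Since large templates can imitate arbitrary polyhedra, one might expect their exponent to become linear in $d$ as $h$ grows.

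Our main result is that this does not happen. For every fixed tame template, regions that are pairwise separated by template components admit a tree with $O(q^{4\sqrt d})$ leaves that uses only template tests (Section 4). For linear templates, this covers all families of disjoint regions, after a finite extension of the template. The order $\sqrt d$ is optimal for every semialgebraic template with a $d$-dimensional image (Section 3). We then derive polynomial-time regression algorithms, one of which competes with all linear templates at once (Section 5).

The results are asymptotic in $q$ for a fixed template, and $4\sqrt d$ is smaller than $d$ only when $d>16$. They do not cover overlapping regions, which the formulation of Berger and Sankaranarayanan also allows.

### 1.1 Related work

Search trees are a standard way to evaluate PWA control laws (Tøndel et al., 2003). In computational geometry they are called binary space partitions; see Tóth (2005) for a survey. Paterson and Yao (1990) obtained size $O(q^{d-1})$ for $q$ disjoint $(d-1)$-simplices in dimension $d\ge3$. For disjoint axis-parallel objects, the worst-case size is $\Theta(q)$ in the plane and $\Theta(q^{3/2})$ in $\mathbb R^3$ (Paterson and Yao, 1992). It is $\Theta(q^{5/3})$ for two-dimensional rectangles in $\mathbb R^4$ (Dumitrescu et al., 2004). For boxes that tile the space, Hershberger et al. (2005) proved the bound $O(q^{(d+1)/3})$. Tóth (2003) treated planar segments with a bounded number of directions. In the bounds above that hold for general $d$, the exponent is linear in $d$. Locating a point in a generic arrangement of $q$ hyperplanes needs $d\log_2q-O(1)$ tests; see Ezra et al. (2017) for that problem.

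Dynamic programs for optimal trees appear in Donoho (1997), Chatterjee and Goswami (2021) and Kobourov et al. (2022). Chatterjee and Goswami also use binary space partitions to compare regression trees with general rectangular partitions.

We borrow several ideas. That disjoint subcubes must fix a common coordinate is classical in query complexity (Buhrman and de Wolf, 2002). Weighting boxes by how they meet a cell is in the spirit of Chan (2013). Lemma 11 is a variant of the $k$-d tree (Bentley, 1975). Lemma 13 adapts the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001) to the edges of a random clique. The lower bound uses projective planes, which are extremal intersecting families (Füredi, 1981).

### 1.2 Approach at a glance

We map the regions to disjoint boxes in $\mathbb R^h$ and split this space from the top down. The *type* of a box in the current cell is the set of coordinates in which it ends inside the cell. Any two types share a coordinate.

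Only cells that meet the $d$-dimensional set $p(\mathbb R^d)$ matter. For such a cell, any group of coordinates is essentially determined by $d$ of them. Now $m$ random types give $\binom m2$ shared coordinates, so $m\approx\sqrt d$ types determine most shared coordinates. A cell that still meets many boxes therefore has a short partial description, in terms of about $\sqrt d$ of those boxes. We list all such descriptions in advance and build a shallow tree in which no leaf matches any of them. Every relevant leaf of this tree has then made progress, and we recurse.

## 2. Problem Statement

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. For a template $p=(p^1,\dots,p^h):\mathbb R^d\to\mathbb R^h$ and $c\in\mathbb R^h$, let $H(c)=\{x:p(x)\le c\}$.

**Problem 1 (Template-based regression; Berger and Sankaranarayanan, 2023).** The input consists of data $(x_k,y_k)\in\mathbb R^d\times\mathbb R^e$ for $k\in[K]$, a template $p$, and $\epsilon>0$. A solution consists of regions $H_i=H(c_i)$ and affine functions $f_i$, for $i\in[q]$. The regions must cover all $x_k$, and $\|y_k-f_i(x_k)\|_\infty\le\epsilon$ must hold whenever $x_k\in H_i$.

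**Definition 2 (Trees and separation).** A *$p$-tree* is a finite binary decision tree with tests $p^s(x)\le c$ or $p^s(x)<c$. An *affine tree* may test arbitrary affine inequalities. We identify a node with the set of inputs that reach it.

A tree *separates* sets $H_1,\dots,H_q$ if each leaf meets at most one of them. The sets are *pairwise $p$-separated* if, for any two of them, there is an $s$ such that all values of $p^s$ on one are smaller than all its values on the other.

A set of data points is *compatible* if one affine function fits it within $\epsilon$. A *tree model* is a tree in which the data in each leaf are compatible. Its pieces are its leaves.

Write $X=p(\mathbb R^d)$. An *axis hyperplane* is a set $\{z\in\mathbb R^h:z_s=c\}$. For a set $L$ of axis hyperplanes, let $X_L$ be the set of points of $X$ that lie on all of them.

**Definition 3 (Tame template).** The template $p$ is *tame* if

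- (a) the projection of $X$ onto any $d+1$ coordinates has measure zero, and
- (b) for some $\kappa$, every $X_L$ with $|L|\le d$ has at most $\kappa$ connected components.

Linear templates are tame with $\kappa=1$. More generally, every template definable in an o-minimal expansion of the real field is tame. Indeed, definable maps do not increase dimension, and the members of a definable family have boundedly many components (van den Dries, 1998). This includes semialgebraic templates. By Wilkie (1996), it also includes templates built from polynomials and exponentials.

**Theorem 4 (Square-root law).** *Let $p$ be tame. Any $q$ pairwise $p$-separated subsets of $\mathbb R^d$ are separated by a $p$-tree of depth at most $4\sqrt d\log q+C_p$, where $C_p$ depends only on $d$, $h$ and $\kappa$. In particular, this tree has $O(q^{4\sqrt d})$ leaves.*

**Corollary 5 (Linear templates).** *For every linear template $p$, there is a linear template $\bar p$ with at most $4^h$ components such that any two disjoint regions $H(c)$, $H(c')$ of $p$ are $\bar p$-separated. Hence any $q$ pairwise disjoint regions of $p$ are separated by a $\bar p$-tree of depth $4\sqrt d\log q+O_{d,h}(1)$.*

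**Proof.** Consider the cone of pairs $(\mu,\mu')\in\mathbb R^{2h}_{\ge0}$ with $(\mu+\mu')^\top p\equiv0$. Its extreme rays are determined by their supports, so there are at most $4^h$ of them. Give $\bar p$ one component $\mu^\top p$ for each ray.

If $H(c)\cap H(c')=\emptyset$, Farkas' lemma gives a pair in the cone with $\mu^\top c+\mu'^\top c'<0$. Some extreme ray then satisfies the same inequality. For this ray, $\mu^\top p\le\mu^\top c$ on $H(c)$, while $\mu^\top p=-\mu'^\top p\ge-\mu'^\top c'>\mu^\top c$ on $H(c')$. Now apply Theorem 4 to $\bar p$. ∎

## 3. Lower Bounds on Tree Size

We first show that the exponent in Theorem 4 has the right order for each individual template.

**Theorem 6 (Matching lower bound).** *Let $p$ be semialgebraic with $\dim X=d$, and let $\ell$ be a prime with $\ell^2+\ell+1\le d$. For every $q$, there are at most $q$ pairwise $p$-separated regions of the template $[p;-p]$ for which every separating $p$-tree has $\Omega(q^\ell)$ leaves. For every $\epsilon>0$, these regions solve Problem 1 on a data set with scalar outputs on which every $p$-tree model has $\Omega(q^\ell)$ pieces.*

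The proof is in Appendix B. By the prime number theorem, we can take $\ell=(1-o(1))\sqrt d$.

The next result, proved in Appendix C, shows why Theorem 4 needs both a fixed template and separation by its components.

**Proposition 7 (Linear exponents).** *Let $d=2n\ge4$ and $q=nN$.*

*(a) There is a partition of $\mathbb R^d$ into $q$ convex polyhedra such that every affine tree separating their interiors has at least $2^{-n}N^{n/2}$ leaves.*

*(b) There is a quadratic template $p$, depending only on $d$, with $q$ pairwise disjoint regions for which every separating $p$-tree has at least $N^{n-1}/n$ leaves.*

## 4. Top-down Construction of the Tree

This section proves Theorem 4. We begin with a compactness statement, proved in Appendix A.

**Lemma 8.** *Fix sets $H_1,\dots,H_q$ and integers $j,\Delta,M$. Suppose that for every finite $F\subseteq\mathbb R^d$ there is a $p$-tree with depth at most $\Delta$ and at most $M$ leaves, in which each leaf meets at most $j$ of the sets $H_i\cap F$. Then there is such a tree for the sets $H_i$ themselves.*

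We may therefore assume that the sets $H_i$ are finite and nonempty. The bounding boxes of the sets $p(H_i)$ are then compact and pairwise disjoint. Enlarge them to pairwise disjoint boxes
$$B_i=\prod_{s\in[h]}(a_i^s,b_i^s],$$
drawing the endpoints independently and uniformly from short intervals. By Definition 3(a), the following holds almost surely, and we assume it from now on.

> **(G)** No point of $X$ lies on more than $d$ of the hyperplanes $z_s=a_i^s$ and $z_s=b_i^s$.

We build a tree in $\mathbb R^h$ with tests $z_s\le c$, in which every leaf misses $X$ or meets at most one box. Substituting $z=p(x)$ then gives the required $p$-tree. A *cell* is a product $C=\prod_sC_s$ of intervals $(a,b]$, which may be unbounded.

**Definition 9 (Type).** Let $B$ be a box that meets a cell $C$. Its *type* in $C$ is the set of $s\in[h]$ such that an endpoint of the $s$-th side of $B$ lies in the interior of $C_s$. We write $n_T=n_T(C)$ for the number of boxes that meet $C$ and have type $T$.

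Types can only shrink when the cell shrinks. Moreover, suppose that two distinct boxes meet $C$. In some coordinate $s$, their sides are $(a,b]$ and $(a',b']$ with $b\le a'$. Both sides meet $C_s$, so $b$ and $a'$ are interior to $C_s$, and $s$ belongs to both types. Hence, *if $C$ meets at least two boxes, the types that occur in $C$ are nonempty and pairwise intersecting*.

Fix an integer $r$, sufficiently large in terms of $d$, $h$ and $\kappa$, and put
$$R=60r,\qquad \Lambda=h(R+h+2).$$
Let $T$ be a type that occurs in $C$, and let $E$ be any cell. Let $N_T(E)$ be the number of boxes of type $T$ in $C$ that have an endpoint in the interior of $E_s$ for every $s\in T$. The *gain* of $T$ in $E$ is
$$g_T(E)=\min\{\Lambda,\ \log(n_T/N_T(E))\}\in[0,\Lambda],$$
with $g_T(E)=\Lambda$ if $N_T(E)=0$. The gain depends only on the restriction $E|_T=(E_s)_{s\in T}$. It does not decrease when $E$ shrinks.

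**Lemma 10 (One round).** *Let $C$ meet at least two boxes, and let $\omega$ be a probability distribution on the types that occur in $C$. There is a tree of depth at most $3.9\sqrt d\,r$ such that every leaf $E$ that meets $X$ satisfies $\mathbb E_{T\sim\omega}\,g_T(E)>r$.*

We prove this lemma in Subsections 4.1–4.3. To use it, set $\theta=1/(100\Lambda)$ and choose $\lambda\ge1$ with $2^h/\lambda\le0.01\,\theta r\ln2$. Define the potential
$$\Psi(C)=\sum_{T\subseteq[h]}\lambda^{|T|}\,n_T(C)^\theta .$$

> **Algorithm 1 (Top-down splitting).** Start with $C=\mathbb R^h$.
>
> 1. If $C$ misses $X$ or meets at most one box, make $C$ a leaf.
> 2. Otherwise, apply Lemma 10 with $\omega(T)=\lambda^{|T|}n_T(C)^\theta/\Psi(C)$.
> 3. Attach the resulting tree at $C$, and recurse on $C\cap E$ for each of its leaves $E$.

**Proof of Theorem 4.** Consider a round at $C$ and a cell $C'=C\cap E$ that meets $X$. A box of type $T$ in $C'$ either has type $T$ in $C$ and is counted by $N_T(E)$, or has a strictly larger type in $C$. Since $t\mapsto t^\theta$ is subadditive,
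$$n_T(C')^\theta\le n_T(C)^\theta\,2^{-\theta g_T(E)}+\sum_{T'\supsetneq T}n_{T'}(C)^\theta .$$
Multiplying by $\lambda^{|T|}$ and summing over $T$ gives
$$\frac{\Psi(C')}{\Psi(C)}\le\mathbb E_{T\sim\omega}\,2^{-\theta g_T(E)}+\frac{2^h}{\lambda}.$$
For $0\le t\le0.01$ we have $2^{-t}\le1-0.99\,t\ln2$. By Lemma 10 and the choice of $\lambda$,
$$\frac{\Psi(C')}{\Psi(C)}\le1-0.98\,\theta r\ln2\le2^{-0.98\,\theta r}.$$

Initially $\Psi=\lambda^hq^\theta$, and $\Psi\ge1$ whenever a round is performed. Each branch therefore has at most
$$1+\frac{\log q+(h/\theta)\log\lambda}{0.98\,r}$$
rounds. Each round adds depth at most $3.9\sqrt d\,r$, and $3.9/0.98<4$. ∎

### 4.1 Avoiding a list of partial points

We use the following fact about quantiles. Given a multiset of $n$ reals and an integer $M\ge1$, one can select fewer than $M$ of them so that every interval avoiding the selected values contains at most $n/M$ elements. It suffices to take every $(\lfloor n/M\rfloor+1)$-th element in sorted order.

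**Lemma 11.** *Let $r_1,\dots,r_h\ge0$ be integers. For each nonempty $A\subseteq[h]$, let $P_A\subseteq\mathbb R^A$ satisfy $|P_A|<\prod_{s\in A}2^{r_s}$. There is a tree of depth at most $\sum_sr_s+h^2$ such that every leaf $E$ satisfies*
$$P_A\cap\prod_{s\in A}\operatorname{int}E_s=\emptyset\qquad\text{for all }A.$$
*Each threshold in coordinate $s$ is the $s$-th coordinate of a listed point.*

**Proof.** Process the coordinates $s=1,\dots,h$ in turn. At a node, call a point of $P_A$ *alive* if it is interior to the current interval in every processed coordinate of $A$. For each $A\ni s$, select quantiles of the $s$-th coordinates of the alive points of $P_A$, with $M=2^{r_s}$. Fewer than $2^{h+r_s}$ values are selected in total, so binary search locates $z_s$ among them with at most $h+r_s$ tests.

In every outcome, the number of alive points in each $P_A$ with $s\in A$ is divided by at least $2^{r_s}$. At the end, each of these numbers is smaller than one. ∎

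### 4.2 Describing a cell by few types

Fix $C$ and $\omega$ as in Lemma 10. For each coordinate $s$ and each occurring type $T$, select quantiles of the $2n_T$ endpoints in coordinate $s$, with $M=2^{R+1}$. Together, the selected values cut the $s$-th axis into at most $2^{R+h+1}$ intervals $(a,b]$, called *slabs*. For every $T$, the interior of a slab contains at most $2^{-R}n_T$ endpoints of boxes of type $T$.

Build a balanced binary hierarchy over the slabs of each axis, and call its nodes *dyadic intervals*. On each axis there are at most $R+h+2$ levels and at most $2^{R+h+2}$ dyadic intervals. Intervals at the same level are disjoint. A dyadic interval that is not a slab has a *split point*, which divides its two children. A *dyadic cell* is a product of dyadic intervals. There are at most $2^\Lambda$ dyadic cells.

For each set $L$ of at most $d$ axis hyperplanes, fix a set $V(L)$ consisting of one point from each connected component of $X_L$. For a dyadic cell $D$ and $S\subseteq[h]$, let $V(D,S)$ be the union of the sets $V(L)$, where $L$ ranges over the sets of at most $d$ hyperplanes that bound $D$ in coordinates from $S$. The set $V(D,S)$ depends only on $D|_S$, grows with $S$, and has at most $4^h\kappa$ points.

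Given $D$, we say that $S$ *determines* a coordinate $s$ if some $v\in V(D,S)$ has $v_s$ in the closure $\overline{D_s}$.

**Lemma 12.** *Let $D$ be a dyadic cell that meets $X$. Every $S\subseteq[h]$ has a subset of size at most $d$ that determines all coordinates in $S$.*

**Proof.** Let $Q=\{z:z_s\in\overline{D_s}\text{ for all }s\in S\}$. Choose a point of $X\cap Q$ that lies on as many bounding hyperplanes of $Q$ as possible, and let $L$ be the set of these hyperplanes. By (G), $|L|\le d$.

By maximality, no point of $X_L\cap Q$ lies on a further bounding hyperplane. Thus $X_L\cap Q$ is open in $X_L$. It is also closed in $X_L$ and nonempty, so it contains a connected component of $X_L$, and hence a point of $V(L)$. The coordinates of the hyperplanes in $L$ form the required subset. ∎

For occurring types $T,T'$, let $\sigma(T,T')=\min(T\cap T')$. Let $\rho$ be the distribution of $\sigma(T,T')$ when $T$ and $T'$ are drawn independently from $\omega$. Put $m=\lfloor\sqrt{6d}\rfloor$. The square root in Theorem 4 comes from the next lemma.

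**Lemma 13.** *Let $D$ be a dyadic cell that meets $X$. Draw $T_1,\dots,T_m$ independently from $\omega$, and let $W$ be the set of coordinates determined by $T_1\cup\dots\cup T_m$. Then $\mathbb E\,\rho(W)\ge2/3$.*

**Proof.** Draw two further independent types $T_{m+1},T_{m+2}$. For each pair $\{a,b\}$ of distinct indices in $[m+2]$, let $s_{ab}=\sigma(T_a,T_b)$. Call the pair *exceptional* if $s_{ab}$ is not determined by $\bigcup_{c\ne a,b}T_c$.

By Lemma 12, we can mark at most $d$ pairs whose coordinates determine all the $s_{ab}$. Suppose that $\{a,b\}$ is unmarked. Every marked pair then has an index $c\notin\{a,b\}$, and its coordinate lies in $T_c$. So $\bigcup_{c\ne a,b}T_c$ contains all marked coordinates, and it determines $s_{ab}$.

Hence at most $d$ pairs are exceptional. By symmetry,
$$1-\mathbb E\,\rho(W)=\Pr\big[\{m+1,m+2\}\text{ is exceptional}\big]\le\frac{2d}{(m+1)(m+2)}<\frac13 .\qquad∎$$

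### 4.3 Implementation of one round

**Proof of Lemma 10.** Put $\alpha=3.8\sqrt d$. Call a dyadic cell $D$ *bad* if it meets $X$ and $\mathbb E_{T\sim\omega}\,g_T(D)\le r$.

*Step 1: one partial point for each bad cell.* Let $D$ be bad, and let $Z$ be the set of $s$ for which $D_s$ is a slab. If $T$ meets $Z$, then $g_T(D)\ge R$. By Markov's inequality,
$$\rho(Z)\le\Pr_{T\sim\omega}[T\cap Z\ne\emptyset]\le r/R=1/60 .$$
Draw $T_1,\dots,T_m$ as in Lemma 13, and put $A=W\setminus Z$. Then $\mathbb E\,\rho(A)\ge2/3-1/60=0.65$, and so
$$\mathbb E\Big[\alpha r\rho(A)-\sum_{a=1}^mg_{T_a}(D)\Big]\ge(2.47-\sqrt6)\sqrt d\,r\ge r/50 .$$
Fix an outcome for which
$$\sum_{a=1}^mg_{T_a}(D)\le\alpha r\rho(A)-r/50. \tag{1}$$
In particular, $A$ is nonempty. Add to a set $P_A$ the vector of split points of the intervals $D_s$, $s\in A$. Do this for every bad cell.

*Step 2: the lists are short.* Fix $A$. We count the points of $P_A$ by specifying them in three stages.

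First, specify $T_1,\dots,T_m$ and the levels of all the intervals $D_s$. There are at most $2^{hm}(R+h+2)^h$ choices.

Second, specify the restrictions $D|_{T_a}$. Fix a type $T$ and consider all restrictions $D|_T$ with the given levels. Each box is counted by $N_T$ in at most $2^h$ of them, because intervals at one level are disjoint. Hence
$$\sum_{D|_T}2^{-g_T(D)}\le\sum_{D|_T}\Big(\frac{N_T(D)}{n_T}+2^{-\Lambda}\Big)\le2^h+1 .$$
Multiplying these inequalities for $T=T_1,\dots,T_m$ shows that at most $(2^h+1)^m\,2^{\alpha r\rho(A)-r/50}$ tuples of restrictions satisfy (1).

Third, the set $V(D,T_1\cup\dots\cup T_m)$ is now known. For $s\in A$, the closure of $D_s$ contains the $s$-th coordinate of one of its points. A real number lies in the closures of at most two intervals of a given level. So there are at most $(2\cdot4^h\kappa)^h$ choices for $D|_A$, and $D|_A$ determines the point.

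Altogether,
$$|P_A|\le O_{d,h,\kappa}(r^h)\,2^{-r/50}\,2^{\alpha r\rho(A)}<2^{\alpha r\rho(A)}$$
when $r$ is large enough in terms of $d$, $h$ and $\kappa$.

*Step 3: the tree.* Apply Lemma 11 with $r_s=\lceil\alpha r\rho(s)\rceil$. The depth is at most $\alpha r+h+h^2$, which is at most $3.9\sqrt d\,r$ for large $r$.

Let $E$ be a leaf that meets $X$. All thresholds are split points, so each $E_s$ is a union of consecutive slabs. Let $D_s$ be the smallest dyadic interval that contains $E_s$, and let $D=\prod_sD_s$. If $D_s$ is not a slab, then $E_s$ meets both of its children, so its split point is interior to $E_s$.

If $D$ were bad, the point listed for it in Step 1 would therefore lie in $\prod_{s\in A}\operatorname{int}E_s$, which Lemma 11 excludes. So $D$ is not bad. Since $D\supseteq E$ meets $X$, we conclude that
$$\mathbb E_{T\sim\omega}\,g_T(E)\ge\mathbb E_{T\sim\omega}\,g_T(D)>r.\qquad∎$$

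**Remark 14.** The proof uses $d$ only through Definition 3. For example, suppose that a system with $h$ measured variables evolves on a fixed semialgebraic set of dimension $d\ge1$. On that set, any $q$ disjoint boxes in $\mathbb R^h$ are separated by an axis-parallel tree with $O(q^{4\sqrt d})$ leaves.

## 5. Application to Regression

Algorithm 1 needs to know the regions. In regression they are unknown, but the existence of a small tree is enough, because dynamic programming can then find one. We count arithmetic operations, template evaluations and compatibility checks. Each compatibility check is a linear program.

### 5.1 Regression with a given template

**Theorem 15.** *Fix a tame template $p$. An algorithm with $K^{O(h)}$ steps returns a $p$-tree model with $O(q^{4\sqrt d})$ pieces whenever Problem 1 has a solution with $q$ pairwise $p$-separated regions.*

**Proof.** At most $K^{2h}$ nonempty index sets have the form $\{k:p(x_k)\in C\}$ for a box $C$. Process them in order of increasing size. Give a compatible set the value 1. Give any other set the minimum, over its splits into two nonempty parts by one template test, of the sum of the two values. The minimum is $+\infty$ if there is no such split. This computes a $p$-tree model with the fewest pieces.

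By Theorem 4, some $p$-tree with $O(q^{4\sqrt d})$ leaves separates the regions of the solution. The data in each of its leaves lie in a single region, so they are compatible. ∎

By Theorem 6, the order $\sqrt d$ of the exponent cannot be improved for $p$-tree models.

### 5.2 Regression without knowing the template

For linear templates, we can remove $h$ from the exponent of the running time, and the user need not supply the template.

**Theorem 16.** *For every $d$, there is an algorithm with $K^{2^{O(d)}}$ steps that receives only the data and $\epsilon$ and has the following guarantee. Suppose that Problem 1 has a solution with $q$ pairwise disjoint regions for some linear template with $h$ components. Then the algorithm returns an affine tree model with $O_{d,h}(q^{5\sqrt d})$ pieces.*

The proof uses the following lemma, proved in Appendix D.

**Lemma 17.** *There is a number $F=O(d2^d)$ such that every affine tree of depth $\Delta$ can be refined to an affine tree with $O_d(2^{5\Delta/4})$ leaves, in which every node is an intersection of at most $F$ open or closed halfspaces.*

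**Proof of Theorem 16.** Call an index set *admissible* if it is cut out of the data by at most $F$ halfspaces. Single halfspaces cut out $K^{O(d)}$ index sets, and these can be enumerated in $K^{O(d)}$ steps. So there are $K^{O(dF)}$ admissible sets. Run the dynamic program of Theorem 15 on them, allowing every split by a halfspace into two nonempty admissible sets.

Corollary 5 gives an affine tree model of depth $4\sqrt d\log q+O_{d,h}(1)$. By Lemma 17, it has a refinement with $O_{d,h}(q^{5\sqrt d})$ leaves in which all index sets are admissible. After we delete the tests that do not split the data, this refinement is one of the candidates of the dynamic program. ∎

## Conclusion

For regions that are pairwise separated by a fixed semialgebraic template with a $d$-dimensional image, the worst-case size of a template tree is $q^{\Theta(\sqrt d)}$, however rich the template is. The upper bound yields polynomial-time regression algorithms with guarantees on the number of pieces. The best constant in the exponent lies between $1-o(1)$ and $4$, and we have not determined it. We also do not know whether every polynomial template has a finite extension for which disjointness alone gives an exponent $O(\sqrt d)$.

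## Appendix A. Proof of the Compactness Lemma

**Proof of Lemma 8.** There are finitely many binary trees of depth at most $\Delta$ with a component of $p$ assigned to each internal node. A test is then specified by a downward-closed subset of $\mathbb R$. These subsets form a closed, hence compact, subspace of $\{0,1\}^{\mathbb R}$. So the candidate trees form a compact space.

For each finite $F$, the trees that work for $F$ form a nonempty closed set. A tree that works for a union of finite sets works for each of them, so these closed sets have the finite intersection property. A tree in their common intersection works for the sets $H_i$. Any test given by $\emptyset$ or $\mathbb R$ can be removed. ∎

## Appendix B. Proof of the Matching Lower Bound

We use two known results.

- **ε-net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). Fix a semialgebraic family of subsets of a unit cube; such a family has finite VC dimension. There is a constant $c_0$ such that, for $n\ge2$, a uniform sample of $n$ points meets every member of volume at least $c_0(\log n)/n$ with positive probability.
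- **Projection inequality** (Finner, 1992). Let $Y\subseteq[0,1]^\nu$ be semialgebraic, and let $\mathcal F$ be a family of subsets of $[\nu]$ that covers each coordinate exactly $t$ times. Then $\operatorname{vol}(Y)^t\le\prod_{S\in\mathcal F}\operatorname{vol}(Y_S)$, where $Y_S$ is the projection of $Y$ onto the coordinates in $S$.

**Proof of Theorem 6.** We may assume that $q$ is large. Put $\nu=\ell^2+\ell+1$ and $n=\lfloor q/((d+2)\nu)\rfloor$. Since $\dim X\ge\nu$, some $\nu$ components of $p$ form a map $\pi$ whose image contains a cube. After rescaling and translating these components, the cube is $[0,1]^\nu$. Identify $[\nu]$ with the points of a projective plane of order $\ell$. This plane has $\nu$ lines, any two lines meet, and each point lies on $\ell+1$ lines.

*The sets.* For each line $S$, take $d+2$ independent uniform samples of $n$ points from $[0,1]^S$. For each sampled point $w$, form the set $\{x:\pi(x)|_S=w\}$. Call these sets $G_i$; there are at most $q$ of them. Almost surely all sampled coordinates are distinct. Since any two lines meet, the sets $G_i$ are then pairwise $p$-separated.

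*The volume bound.* Every leaf $E$ of a $p$-tree is the preimage of a box. Put $Y=\pi(E)\cap[0,1]^\nu$. For each line $S$, the possible projections $Y_S$ belong to one semialgebraic family. With positive probability, all the samples are nets for these families. Fix such an outcome.

Suppose that $E$ meets at most $d+1$ of the sets $G_i$. Then each $Y_S$ contains at most $d+1$ sampled points, so it misses one of the $d+2$ samples. Hence $\operatorname{vol}(Y_S)=O((\log n)/n)$, and the projection inequality gives
$$\operatorname{vol}(Y)=O\big(((\log n)/n)^{\nu/(\ell+1)}\big).$$
The sets $Y$ of the leaves cover the cube, and $\nu/(\ell+1)>\ell$. So a $p$-tree in which every leaf meets at most $d+1$ of the $G_i$ has $\Omega(q^\ell)$ leaves. By Lemma 8, the same holds for the sets $G_i\cap F$, for some finite $F\subseteq\bigcup_iG_i$.

*The regions and the data.* For each nonempty $G_i\cap F$, let $H_i$ be the preimage of the bounding box of $p(G_i\cap F)$. This is a region of $[p;-p]$, and $G_i\cap F\subseteq H_i\subseteq G_i$. This proves the first claim.

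Give all points of $G_i\cap F$ a common output $\eta_i$. Any $d+2$ points $x_j\in F$ from distinct sets $G_{i_j}$ satisfy a nontrivial relation $\sum_j\mu_jx_j=0$ with $\sum_j\mu_j=0$. Fix one such relation for each of the finitely many choices of points. Choose the vector $\eta$ generically and scale it up, so that always
$$\Big|\sum_j\mu_j\eta_{i_j}\Big|>\epsilon\sum_j|\mu_j|.$$
Every affine $f$ satisfies $\sum_j\mu_jf(x_j)=0$, so no such $d+2$ points are compatible. Each leaf of a tree model thus meets at most $d+1$ of the sets $G_i\cap F$, which gives the bound. On the other hand, the regions $H_i$ with the constant functions $\eta_i$ solve Problem 1. ∎

## Appendix C. Proof of the Linear Lower Bounds

Part (a) is related to the face-counting bounds on depth of Yao and Rivest (1980). Here we need a bound on size.

**Proof of Proposition 7(a).** Use coordinates $(u_i,v_i)_{i\in[n]}$. For $i\in[n]$ and $b\in[N]$, let $\phi_{i,b}=2bu_i-b^2-v_i$. Partition $\mathbb R^d$ according to which of these $q$ functions is largest, and fix an affine tree that separates the interiors of the regions.

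For $a\in[N]^n$, let $z(a)$ be the point with $u_i=a_i$ and $v_i=a_i^2$. Then
$$\phi_{i,b}(z(a))=-(a_i-b)^2.$$
Fix $a$, write $\phi_i=\phi_{i,a_i}$, and let $\Pi$ be the flat $\{\phi_1=\dots=\phi_n=0\}$. Choose $z'\in\Pi$ so close to $z(a)$ that every test function and every $\phi_{i,b}$ that is nonzero at $z(a)$ keeps its sign at $z'$. Choose it also generically, so that every test function that vanishes at $z'$ vanishes on $\Pi$. Such a test function has the form $\sum_i\mu_i\phi_i$.

For $\xi\in\mathbb R^n$, consider the point obtained from $z'$ by decreasing each $v_i$ by $\delta\xi_i$, where $\delta>0$ is sufficiently small. At this point, $\phi_i=\delta\xi_i$. Its path in the tree depends on $\xi$ only through the signs of the sums $\sum_i\mu_i\xi_i$.

We choose $\xi$ while descending the tree, keeping its entries distinct. At a test $\sum_i\mu_i\phi_i$, call $i$ *new* if $\mu_i\ne0$ and $\xi_i$ is unassigned. If there are new indices, replace $\mu$ by $-\mu$ if necessary, so that at least half of them have $\mu_i>0$. Then assign them values with $\sum_i\mu_i\xi_i>0$.

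All entries are assigned by the time we reach a leaf. Otherwise, an unassigned entry could be made either the largest or the smallest, and the leaf would meet the interiors of two regions. Let $I$ be the set of indices that had $\mu_i<0$ when they were new. Then $|I|\le n/2$.

We claim that the leaf, the set $I$ and the restriction $a|_I$ determine $a$. Suppose that $a'$ gives the same three objects. The point $z(a')$ satisfies the non-strict version of every inequality on the path to this leaf. So each of the tests with new indices met for $a$ gives
$$-\sum_i\mu_i(a_i-a_i')^2\ge0 .$$
Consider these tests in order. The terms for earlier indices vanish by induction, and the terms for indices in $I$ vanish by assumption. All remaining coefficients are positive, so $a_i=a_i'$ for those indices too. This proves the claim.

Therefore $N^n\le2^nN^{n/2}\cdot(\text{number of leaves})$. ∎

**Proof of Proposition 7(b).** Use coordinates $u,w\in\mathbb R^n$, and put $v_j=u_j+w_j^2$ and $t=\|w\|_2^2$. The template consists of the functions $\pm u_j$, $-v_j$ and $t$. For $i\in[n]$ and $b\in[N]$, define $H_{i,b}$ by
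$$0\le u\le2N,\qquad v\ge0,\qquad t\le1,\qquad u_i=2b,\qquad v_i\ge2b+1 .$$
These conditions force $w=\pm e_i$, so the regions are pairwise disjoint.

Regard a separating $p$-tree as an axis-parallel tree in the variables $(u,v,t)$. For $a\in[N]^n$, let $E$ be the leaf box that contains $(2a,2a,1)$. For each $i$, the vector $(2a,2a+e_i,1)$ comes from a point of $H_{i,a_i}$. So $E$ contains at most one of these $n$ vectors.

For all but at most one $i$, the $v_i$-interval of $E$ therefore contains $2a_i$ but not $2a_i+1$, which determines $a_i$. Hence each leaf serves at most $nN$ of the $N^n$ vectors $a$. ∎

## Appendix D. Trees Whose Nodes Have Few Facets

**Proof of Lemma 17.** We first show the following linear case of cylindrical decomposition (Collins, 1975). For any $n$ affine functions on $\mathbb R^d$, there is an affine tree such that:

- it has at most $(2n+1)^{2^d-1}$ leaves;
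- each function has a constant sign in $\{-,0,+\}$ on each leaf;
- each node is an intersection of at most $2d$ halfspaces.

We use induction on $d$; the case $d=0$ is trivial. Each function that involves $x_d$ vanishes on a graph $x_d=\psi(x_1,\dots,x_{d-1})$. Apply the induction hypothesis to the pairwise differences of the $\psi$, together with the functions that do not involve $x_d$. These are at most $n^2$ functions. Over each leaf of the resulting tree, the $\psi$ have a fixed order. Locate $x_d$ among them, with at most $2n+1$ outcomes. Each new node needs only two more inequalities, namely its tightest lower and upper bounds on $x_d$. The number of leaves is at most
$$(2n+1)(2n^2+1)^{2^{d-1}-1}\le(2n+1)^{2^d-1}.$$

Now choose $b=O(d2^d)$ with $(4d+2b+1)^{2^d}\le2^{b/4}$, and put $F=4d+b$. We simulate the given tree in blocks of $b$ levels. At the start of a block, the current node is an intersection of at most $2d$ halfspaces and lies in a node of the given tree.

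Copy the next $b$ levels below that node. This gives at most $2^b$ sets $Q$, each described by at most $2d+b$ inequalities. Below each $Q$, attach the cylindrical tree of these inequalities. All nodes created are intersections of at most $F$ halfspaces. A leaf of the cylindrical tree that meets $Q$ lies inside $Q$, so every nonempty node at the end of the block is again an intersection of at most $2d$ halfspaces.

Each block multiplies the number of leaves by at most $2^{5b/4}$, and there are $\lceil\Delta/b\rceil$ blocks. ∎
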